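# Features or Instances? The Communication Complexity of High-Dimensional Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier with more features than training instances can be trained on a cluster by splitting either the features or the instances. We determine, up to logarithmic factors, how many bits each choice costs. Consider $q$ workers, $N$ instances of norm at most one, $d\ge N$ features and regularization weight $1/\kappa$. High-accuracy training takes $\tilde\Theta(qN+\min\{q\sqrt{N\kappa},N^2\})$ bits when the features are split, and $\tilde\Theta(qd+\min\{q\sqrt{N\kappa},N^2\})$ bits when the instances are split. The result covers the logistic, squared and squared hinge losses, every $\kappa\ge1$, and every $q$ between a constant multiple of $\log N$ and $N/2$. The lower bounds hold for arbitrary randomized interactive protocols. In particular, accelerated feature-distributed SVRG is communication-optimal for $\kappa\le N^3/q^2$, and the saving from splitting features is a single additive term.

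## 1 Introduction

Training sets from text, web and biological applications often have more features than instances. When such a set is stored on a cluster, communication is a major part of the training cost, and it depends on how the data matrix is cut.

Zhang et al. (2018) argued for cutting by features. Their method, FD-SVRG, runs SVRG (Johnson & Zhang, 2013) with one global sum of scalars per stochastic step. It sends about $2qN$ scalars per $N$ gradients, against $2qd$ for the instance-distributed method DSVRG (Lee et al., 2017). They concluded that feature distribution is preferable when $d>N$.

This compares two algorithms. It does not say how much communication either layout requires. A protocol might compress its messages, contact only a few workers at a time, or use heavy local computation to save bits.

In this paper, we determine the cost of both layouts over all protocols. The contributions are as follows:

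- We prove that $\tilde\Omega(\min\{q\sqrt{N\kappa},N^2\})$ bits are necessary in either layout. The bound places no restriction on messages, rounds or computation, and it holds even if broadcasts are free.
- The bound does not require $N$ to be large relative to $q$ and $\kappa$. It stays tight up to the point where it saturates at $N^2$, and beyond.
- We give matching methods. The instance-distributed method pays for the dimension $d$ only logarithmically many times, whatever the condition number.
- It follows that the ratio between the costs of the two layouts is
$$\tilde\Theta\left(1+\frac{d}{N+\min\{\sqrt{N\kappa},\,N^2/q\}}\right).$$
The rule $d>N$ is therefore right, up to logarithms, when $\kappa\le N$. For weaker regularization the threshold is higher.

The lower bound is the main contribution. The methods are assembled from known components.

## 2 Problem Formulation

We consider
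$$\min_{w\in\mathbb R^d} f(w)=\frac1N\sum_{i=1}^N\varphi(y_iw^Tx_i)+\frac\lambda2\|w\|^2, \tag{1}$$
where $\|x_i\|\le1$, the labels $y_i\in\{-1,+1\}$ are public, and $\kappa=1/\lambda\ge1$. The loss $\varphi$ is a fixed convex function with a 1-Lipschitz derivative. We assume that it is three times continuously differentiable near $0$, with $\varphi'(0)<0<\varphi''(0)$. Examples are $\log(1+e^{-t})$, $(1-t)^2/2$ and $\max\{0,1-t\}^2/2$.

Let $D\in\mathbb R^{d\times N}$ have columns $y_ix_i$, and let $q$ divide $d$ and $N$. In the *feature layout*, each worker holds $d/q$ rows of $D$. In the *instance layout*, each holds $N/q$ columns.

Workers have shared randomness and unlimited computation, and they exchange bits. In both layouts, worker $l$ must finish with the $l$th block of a vector $\hat w$ such that $f(\hat w)-\min f\le\epsilon$ with probability at least $2/3$. Let $C_F$ and $C_I$ be the smallest worst-case numbers of bits in the two layouts.

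Our upper bounds count every point-to-point message. Our lower bounds hold in the stronger *blackboard model*, where each bit is seen by everyone and counted once. A tilde hides powers of $\log(d\kappa)$.

**Theorem 1.** *There are constants $A_0,c_0$, depending only on $\varphi$, with the following property. Fix $A\ge A_0$ and let $\epsilon=(d\kappa)^{-A}$. If $d\ge N$ and $c_0\log N\le q\le N/2$, then*
$$C_F=\tilde\Theta\big(qN+\min\{q\sqrt{N\kappa},N^2\}\big),\qquad C_I=\tilde\Theta\big(qd+\min\{q\sqrt{N\kappa},N^2\}\big).$$

We write $P_S$ for the orthogonal projection onto a subspace $S$. Unmarked matrix norms are operator norms.

## 3 Related Work

### 3.1 Distributed Methods

Ma & Takáč (2015) also compared the two layouts, for a Newton-type method. Yue et al. (2023) used shared random projections to obtain communication bounds in terms of the spectrum of the Hessian. Ghadiri et al. (2024) solved least squares in $N$ unknowns with $\tilde O(qN+N^2)$ bits by leverage score sampling.

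Section 4 uses that sampling approach, with the decreasing regularization of Kapralov et al. (2014). Its outer iteration follows the iterative dual random projection of Zhang et al. (2013).

### 3.2 Lower Bounds

Arjevani & Shamir (2015) and Chen et al. (2017) bounded the number of rounds in the instance and feature layouts, respectively. Their multi-round bounds grow with $\sqrt\kappa$, but assume that the iterates lie in prescribed linear spans. Braverman et al. (2020) and Dereziński et al. (2026) avoid span assumptions, but allow access to the data only through matrix-vector products.

For unrestricted messages, Vempala et al. (2020), Korhonen & Alistarh (2021) and Ghadiri et al. (2024) proved bounds in terms of dimension, precision and the number of workers. Dagan et al. (2019) proved a quadratic memory bound for finding approximate null vectors in one pass. These results do not give the $\sqrt\kappa$ dependence.

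Our proof borrows several ideas:

- Paying for queries with an entropy deficiency comes from lifting theorems (Göös et al., 2017).
- Sharing one object among many players to simplify a protocol appears in Hosseini et al. (2019).
- Lemma 4 is a gradient contraction in the style of Bakry & Émery (1985).
- Lemma 2 is a real analogue of the subspace designs of Guruswami & Xing (2013).
- Lemma 7 uses Lieb's theorem as in Tropp (2011).

Standard Gaussian and spherical concentration bounds can be found in Ledoux (2001).

## 4 Communication-Optimal Methods

### 4.1 Framework

As in FD-SVRG, a tree computes and distributes a sum of $q$ scalars with $O(q)$ messages. We use two published algorithms.

**(A)** Loopless Katyusha (Kovalev et al., 2020) is an accelerated form of SVRG. On (1), each step uses one instance and, with probability $1/N$, a full gradient. Each step contracts a potential by $1-\Omega(1/(N+\sqrt{N\kappa}))$ in conditional expectation.

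**(B)** Accelerated coordinate descent (Nesterov, 2012; Allen-Zhu et al., 2016) uses one partial derivative per step. On a $\lambda$-strongly convex function of $M$ variables with coordinate smoothness $\Lambda$, each step contracts a potential by $1-\Omega(M^{-1}\sqrt{\lambda/\Lambda})$ in conditional expectation.

Both potentials are weighted sums of objective gaps and a squared distance to the minimizer.

### 4.2 Learning Algorithm

Put $K=D^TD/(\lambda N)$. The minimizer of (1) is $D\alpha^*/(\lambda N)$, where $\alpha^*=-\varphi'(K\alpha^*)$ coordinatewise. Call $\tilde D$ a *sketch* if $\tilde K=\tilde D^T\tilde D/(\lambda N)$ satisfies
$$-\tfrac1{10}(I+K)\preceq\tilde K-K\preceq\tfrac1{10}(I+K). \tag{2}$$

**Algorithm 1 (Sketch and refine).**

1. Build a sketch $\tilde D$ and set $\alpha=0$.
2. Compute $o=(K-\tilde K)\alpha$.
3. Find the minimizer $u$ of $\frac1N\sum_i\varphi(o_i+(\tilde D^Tu)_i)+\frac\lambda2\|u\|^2$.
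4. Set $\alpha=-\varphi'(o+\tilde D^Tu)$ and return to step 2.
5. After $O(\log(d\kappa))$ iterations, output $D\alpha/(\lambda N)$.

### 4.3 Convergence Analysis

**Lemma 1.** *Each iteration of Algorithm 1 divides $\|\alpha-\alpha^*\|_{I+K}$ by at least $9$.*

*Proof.* The optimality condition in step 3 shows that the new iterate satisfies $\alpha'=-\varphi'(K\alpha+\tilde K(\alpha'-\alpha))$. Let $e=\alpha-\alpha^*$ and $e'=\alpha'-\alpha^*$. Since $\varphi'$ is nondecreasing and 1-Lipschitz,
$$\|e'\|^2\le-\langle e',Ke'+(\tilde K-K)(e'-e)\rangle .$$
By (2), $\|e'\|_{I+K}^2\le\frac1{10}\|e'\|_{I+K}(\|e'\|_{I+K}+\|e\|_{I+K})$. ∎

### 4.4 Implementation Details

We round transmitted numbers to precision $(d\kappa)^{-A'}$, for a large constant $A'$. In (A), (B) and Lemma 1, the square root of the potential $\Psi$ is a $\mathrm{poly}(d\kappa)$-Lipschitz function of the state. So $(\mathbb E\Psi)^{1/2}$ obeys the same contraction, up to a negligible additive error per step.

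The transmitted numbers then have polynomially bounded second moments, and hence logarithmic expected length. Stopping at a large multiple of the expected cost gives a worst-case bound.

### 4.5 Complexity Analysis

**Theorem 2.** *The upper bounds in Theorem 1 hold, for every $q$.*

*Proof.* We give two methods for each layout.

*Features, $\tilde O(qN+q\sqrt{N\kappa})$.* Run (A), with every vector split by features. A stochastic gradient needs one global sum and a full gradient needs $N$.

*Features, $\tilde O(qN+N^2)$.* Write $K=\sum_j a_ja_j^T$, with one term per feature. Suppose that worker 1 knows a matrix $\tilde K$ with $\tilde K+\nu I$ within a factor of two of $K+\nu I$. Since $\|K\|\le\kappa$, this holds for $\tilde K=0$ and a power of two $\nu\ge2\kappa$.

Worker 1 broadcasts $O(\log d)$ Gaussian vectors with covariance $(\tilde K+\nu I)^{-1}$. From these, the workers estimate their scores $a_j^T(K+\nu I/2)^{-1}a_j$ within constant factors. The scores sum to at most $N$.

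Each feature is sent to worker 1 with probability $\tilde O(1)$ times its score, capped at one, and is rescaled to be unbiased. The matrix Chernoff bound (Tropp, 2012) gives (2) with $\nu I/2$ in place of $I$. After logarithmically many halvings, worker 1 has a sketch. Now run Algorithm 1. Step 3 is local, and the other steps cost $\tilde O(qN)$.

*Instances, $\tilde O(qd+N^2)$.* Take $\tilde D=SD$, where $S$ is a shared matrix with $M=\Theta(N)$ rows and independent $N(0,1/M)$ entries. It is a subspace embedding with high probability, so (2) holds. Send $\tilde D$ to worker 1, who performs step 3. The other steps cost $\tilde O(qd)$.

*Instances, $\tilde O(qd+q\sqrt{N\kappa})$.* Leave the same sketch distributed and solve step 3 by (B). Every worker keeps a copy of the iterates, and a partial derivative is one global sum. With high probability every squared entry of $\tilde D$ is $O(\log N/N)$. Thus $\Lambda=\lambda+O(\log N/N)$, and (B) needs $\tilde O(N+\sqrt{N\kappa})$ steps. ∎

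## 5 Lower Bound

We first bound the cost of finding a null vector of a product $GU$. The orthogonal matrix $U$ is shared among logarithmically many players, so that it acts like a fresh random rotation on every unexplored vector. The matrix $G$ is shared among $p$ other players, so that learning one vector in its row space costs $\tilde\Omega(pk)$ bits. We show that a protocol must learn $\tilde\Omega(T)$ such vectors.

### 5.1 The Hard Problem

Let $k$ be large, let $p$ divide $k$, and put $m=k/p$ and $L=\ln k$. Assume $L^9\le T\le m$, and set
$$n=\lceil40L\rceil,\quad \delta=L^{-3},\quad k_0=\lfloor\delta k\rfloor,\quad s=\lceil k/T\rceil+2,\quad r=\lceil5000\,pT/L^8\rceil .$$
Note that $L\le r=O(k/L^8)$ and $s=O(k/L^9)$.

**Lemma 2.** *There is a $(k_0-s)\times k$ matrix $\Gamma=[\Gamma_1,\dots,\Gamma_p]$, with blocks of $m$ columns, that has the following properties. Its singular values lie in $[1/2,2]$, and $\|\Gamma_l\|^2=O(\delta+1/p)$. Moreover,*
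$$\sum_l\|M_l^T\Gamma_l^T\Theta\|_F^2=O(rL^2/p+\delta LJ) \tag{3}$$
*for every $\Theta$ with $J\le m$ orthonormal columns and all $M_l\in\mathbb R^{m\times k}$ with $\|M_l\|\le3$ and $\sum_l\|M_l\|_F^2\le rL^2$.*

*Proof.* Take independent $N(0,1/k)$ entries. The first two properties are standard singular value bounds.

For $\Xi\in\mathbb R^{k\times J}$ with row blocks $\Xi_l$, let $h(\Xi)$ be the maximum of $(\sum_l\|M_l^T\Xi_l\|_F^2)^{1/2}$ over admissible $M_l$. This function is 3-Lipschitz in the Frobenius norm, and $h(\Xi)\le L\sqrt r\max_l\|\Xi_l\|$.

For fixed $\Theta$, the matrix $\Gamma^T\Theta$ has independent $N(0,1/k)$ entries. Since $J,L\le m$, we get $\mathbb Eh(\Gamma^T\Theta)=O(L\sqrt{r/p})$. The mean is exceeded by $t$ with probability at most $e^{-kt^2/18}$. The matrices $\Theta$ have a $1/k$-net of size $e^{O(k_0JL)}$. Take $t$ to be a large multiple of $\sqrt{\delta LJ}$, and apply a union bound over the net and over $J$. ∎

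Fix such a public matrix $\Gamma$. The players receive independent inputs:

- Each of $2n$ *rotation players* holds a Haar orthogonal $k\times k$ matrix $U_j$.
- Each of $p$ *block players* holds $B_l\in\mathbb R^{m\times k}$, with independent $N(0,1/k)$ entries conditioned on $\|B_l\|\le3$.

Let $B$ stack the $B_l$, and put $G=\Gamma B$ and $U=U_{2n}\cdots U_1$. With probability $1-o(1)$, we have $\|B\|\le3$ and the singular values of $G$ lie in $[1/4,4]$.

Let $\mathcal E$ be the row space of $G$, and let $\mathcal F$ be the span of the first $k_0$ coordinates. The null space
$$\mathcal N=\{\xi\in\mathcal F:GU\xi=0\}$$
has dimension $s$ almost surely.

**Theorem 3.** *Suppose that, with probability at least $1/2$, the transcript of a blackboard protocol determines a unit vector $\hat\xi\in\mathcal F$ within distance $1/2$ of $\mathcal N$. Then the protocol writes more than $pkT/L^8$ bits in the worst case.*

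We record two moment bounds. Let $Z$ represent $P_{\mathcal E}U|_{\mathcal F}$ in orthonormal bases. Given $B$, it is a corner of a Haar matrix. The squared distances of its successive rows from the span of the earlier rows are independent $\mathrm{Beta}(i/2,(k-k_0)/2)$ variables, for $i=k_0,\dots,s+1$. Hence
$$\mathbb E\det(ZZ^T)\cdot\mathbb E\det(ZZ^T)^{-1}\le\prod_{i=s+1}^{k_0}\frac i{i-2}\le k^2,\qquad \mathbb E\operatorname{tr}(ZZ^T)^{-1}\le\frac{k_0k}{s-1}\le kT. \tag{4}$$

### 5.2 Observing a Protocol

Suppose that Theorem 3 fails. By fixing the randomness, we obtain a deterministic protocol with at most $pkT/L^8$ bits. We run it while revealing additional data, which the players ignore.

The *history* consists of everything written or revealed. Each item will be a function of one player's input and the earlier history. The inputs therefore remain independent given the history.

Call $U_1,\dots,U_n$ the first half and the other rotations the second half. A *query* to a half picks a vector on one side of one of its matrices. It reveals the images and preimages of this vector throughout that half, one matrix at a time. Thus each $U_j$ is known on a subspace. Its *residual* $\tilde U_j$ is the isometry that it induces between the orthogonal complements.

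Call $U_j$ *flat* if, given the history, both $V=\tilde U_j$ and $V=\tilde U_j^T$ satisfy
$$\Pr\big(\|\mathbb E[Vv\mid Vu]\|>1/4\big)\le e^{-k/200} \tag{5}$$
for all $(u,v)$ in a countable dense set of orthonormal pairs. A half is flat if all its matrices are. Initially both halves are flat.

If (5) fails, a *test* takes the first violating pair and reveals whether the event in (5) occurs. If it does, the test is *positive*, and we reveal $Vu,Vv$ and complete both queries.

After each protocol bit, we repeat the following *round* until both halves are flat.

1. Run tests until the second half is flat. Let $Y$ be the new directions at its output end.
2. Query the corresponding directions in the first half. This reveals $X=U^TY$.
3. Run tests and queries in the first half until it is flat and its known input subspace is $P_{\mathcal F}$-invariant. For invariance, query $P_{\mathcal F}x$ for each input direction $x$ produced by a test in either half. Let $X'$ be the new input directions.
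4. Query the corresponding directions in the second half. This reveals $Y'=UX'$.

Here "new directions" means the orthogonal complement of the old known subspace in the new one. When the protocol ends, we run one more round, whose step 3 also queries $\hat\xi$.

We number only the rounds that add a direction. After round $i$, the known input and output subspaces are
$$\mathcal X_i=\mathcal X_{i-1}\oplus X_i\oplus X_i',\qquad \mathcal Y_i=U\mathcal X_i=\mathcal Y_{i-1}\oplus Y_i\oplus Y_i'.$$
Let $\mathcal X,\mathcal Y$ be their final values. We abort just before any known dimension would exceed $r$.

A protocol bit affects at most one half. Therefore the first half is flat before every nonempty step 2 and at the end of every round. The second half is flat before every step 4.

**Lemma 3.** *The process terminates almost surely, and it aborts with probability at most $0.1$.*

*Proof.* Let $\Delta\ge0$ be the sum of the relative entropies of the residuals with respect to Haar measure. Initially $\Delta=0$. Revealing a bit raises $\mathbb E\Delta$ by at most the entropy of that bit. By the chain rule, answering a query lowers $\mathbb E\Delta$ by the relative entropy of the answer with respect to the uniform law.

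Consider a test that is positive with probability $\pi>e^{-k/200}$. Its bit has entropy at most $\pi(k/200+1)$. A law on the unit sphere of $\mathbb R^h$ with mean $\mu$ has relative entropy at least $h\|\mu\|^2/2$. Here $h\ge k/2$, so revealing $Vv$ after a positive test lowers $\Delta$ by at least $k/64$ in expectation. The net expected decrease is at least $\pi k/100$.

The expected number of positive tests is therefore at most $100pT/L^8$. Since $\pi$ is bounded below, the total number of tests is finite almost surely. Each positive test adds at most four dimensions, and $\hat\xi$ adds at most one. Markov's inequality finishes the proof. ∎

The next lemma shows that a flat half acts on one vector almost like a Haar matrix, even on exponentially rare events. Put $\zeta=e^{-k/400}$.

**Lemma 4.** *Let $H$ be the product of the residuals of a flat half, or its transpose. Let $u$ be a fixed unit vector, and let $\sigma$ be uniform on the target sphere. If $0<\psi\le1$ and $\log\psi$ is $k^{20}$-Lipschitz, then*
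$$\tfrac12\Big(\int\psi\,d\sigma+\zeta\Big)\le\mathbb E\psi(Hu)+\zeta\le2\Big(\int\psi\,d\sigma+\zeta\Big). \tag{6}$$

*Proof.* Let $g$ be smooth, with $\zeta\le g\le2$ and $\|\nabla\log g\|\le\Lambda$. For one factor $V$ of $H$, put $g_1(u)=\mathbb Eg(Vu)$. For a pair $(u,v)$ satisfying (5),
$$|\langle v,\nabla g_1(u)\rangle|=\big|\mathbb E\langle\mathbb E[Vv\mid Vu],\nabla g(Vu)\rangle\big|\le\Lambda\big(g_1(u)/4+2\zeta^2\big)\le\Lambda g_1(u)/2 .$$
By continuity, $\|\nabla\log g_1\|\le\Lambda/2$ everywhere. Also $\zeta\le g_1\le2$, and $g_1$ has the same spherical mean as $g$.

By approximation we may start from $g=\psi+\zeta$. The $n$ factors are independent, so we can apply this step to each in turn. The logarithm of $u\mapsto\mathbb Eg(Hu)$ is then $2^{-n}k^{20}$-Lipschitz, and $2^{-n}k^{20}=o(1)$. So this function is within a factor of two of its mean. ∎

Let $S^+$ be the $1/k$-neighborhood of a set $S$. Taking $\psi=e^{-k^2\operatorname{dist}(\cdot,S)}$ and $\psi=e^{\langle z,\cdot\rangle-\|z\|}$ gives
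$$\Pr(Hu\in S)\le2\sigma(S^+)+2\zeta,\qquad \mathbb Ee^{\langle z,Hu\rangle}\le3e^{\|z\|^2/k}\quad(\|z\|\le k/1000). \tag{7}$$
By conditional independence, (6) and (7) remain valid given $B$.

### 5.3 Progress Analysis

Define the decreasing subspaces
$$\mathcal E_i=\mathcal E\cap(\mathcal Y_{i-1}\oplus Y_i)^\perp .$$
Each has dimension at least $k_0-s-r\ge0.9\delta k$.

**Lemma 5.** *With probability $1-o(1)$, the following hold for all rounds $i$ and $a$:*

*(i) $\|P_{\mathcal F}P_{X_i}\|\le5\sqrt\delta$.*

*(ii) $\|P_{\mathcal E_a}y\|\ge\frac14\sqrt\delta\,\|y\|$ for every $y\in\bigoplus_{i\ge a}Y_i'$.*

*Proof.* Condition on $B$.

(i) By (7), a fixed unit vector pulled back in step 2 has squared projection at most $4\delta$ on $\mathcal F$, except with probability $e^{-\Omega(\delta k)}$. Use a $1/2$-net of size $5^r$ and a union bound over the rounds.

(ii) Fix $a$. Before each step 4, choose an orthonormal basis of the directions about to be queried. Fix a unit coefficient vector of dimension at most $r$, and assign its entries in order to these basis vectors, starting in round $a$.

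The image of the resulting combination is $\sum_i c_iy_i$. Here the $y_i$ are orthonormal, and each is the image under a flat half of a unit vector known beforehand. The number $c_i$ is also known beforehand. With $z_i=P_{\mathcal E_a}\sum_{j<i}c_jy_j$, we have $\|z_i\|\le1$ and
$$\Big\|P_{\mathcal E_a}\sum_ic_iy_i\Big\|^2=\sum_ic_i^2\|P_{\mathcal E_a}y_i\|^2+2\sum_ic_i\langle z_i,y_i\rangle .$$

The subspace $\mathcal E_i\subseteq\mathcal E_a$ lies in the target space of step 4. So (7) gives $\|P_{\mathcal E_a}y_i\|^2\ge\delta/2$, except with probability $e^{-\Omega(\delta k)}$.

Apply the exponential bound in (7) successively, with $z=-\delta kc_iz_i/16$. It gives $\sum_ic_i\langle z_i,y_i\rangle\ge-\delta/8$, except with probability $3^re^{-\delta^2k/256}$.

Outside these events, the squared norm is at least $\delta/4$ whenever all coefficients have been assigned. Take a union bound over $a$ and over $\sqrt\delta/4$-nets of the unit spheres in dimensions up to $r$. There are $e^{O(rL)}$ cases, and $rL=o(\delta^2k)$. ∎

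Next we show that the unexplored part of a null vector is spread out. The bound does not involve $r$, which is why the theorem holds for the whole range of $T$.

**Lemma 6.** *For rounds $a\le b$, let $\Phi_{ab}\subseteq\mathcal E$ be determined by $B$ and the history at the end of round $b$. With probability at least $0.97$, all such pairs and all unit $\xi\in\mathcal N$ satisfy*
$$\|P_{\Phi_{ab}}UP_{\mathcal X_b^\perp}\xi\|^2=O\Big(\frac{\dim\Phi_{ab}+sL}{k}\Big).$$

*Proof.* Condition on $B$, fix $a,b$, and write $\Phi=\Phi_{ab}$. Put $\omega(x)=\exp(-k^{10}\|P_{\mathcal E}x\|^2/2)$.

Let $g$ be a standard Gaussian vector in $\mathcal F$. Since $\mathcal X_b$ is $P_{\mathcal F}$-invariant, the components $g^\parallel\in\mathcal X_b$ and $g^\perp\in\mathcal X_b^\perp$ are independent. Let $z$ be uniform on the unit sphere of $\mathcal Y_b^\perp$, and define
$$I(\psi)=\mathbb E_g\Big[\omega(Ug)\,\psi\Big(\frac{Ug^\perp}{\|g^\perp\|}\Big)\Big],\qquad I^\circ(\psi)=\mathbb E_{g,z}\big[\omega(Ug^\parallel+\|g^\perp\|z)\,\psi(z)\big].$$

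*The ideal integral.* Fix $\|g^\perp\|$ and integrate out $g^\parallel$. This gives $z$ a weight proportional to $e^{-z^TQz}$, where $Q\succeq0$ vanishes on $\mathcal E^\perp$. Both this weight and $P_\Phi z$ depend only on the projection $z_1$ of $z$ onto the subspace $P_{\mathcal Y_b^\perp}\mathcal E$.

The weighted density of $z_1$ is proportional to $(1-\|z_1\|^2)^{h/2}e^{-z_1^TQz_1}$, for some $h\ge k/2$. It is even and $k/2$-strongly log-concave. For $1\le t\le k$, put
$$\rho=4\sqrt{(\dim\Phi+t)/k},\qquad S=\{z:\|P_\Phi z\|\ge\rho\},\qquad \psi=e^{-k^2\operatorname{dist}(\cdot,S)}.$$
If $S$ is empty, set $\psi=0$. Concentration for strongly log-concave measures gives $S^+$ weighted probability at most $e^{-t}$. Hence $I^\circ(\psi)\le2e^{-t}I^\circ(1)$.

*The real integral.* The first half is flat at the end of round $b$. Condition also on the second half and on $g$, and apply (6). The Lipschitz condition holds when $\|g\|\le k$, which fails with probability less than $\zeta$. We obtain
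$$\mathbb E[I(\psi)\mid\text{history}]\le2I^\circ(\psi)+2\zeta,\qquad I^\circ(1)\le2\,\mathbb E[I(1)\mid\text{history}]+2\zeta .$$
Set $I(\psi)=0$ if round $b$ does not occur. Then
$$\mathbb EI(\psi)\le8e^{-t}\,\mathbb EI(1)+O(\zeta). \tag{8}$$

*From integrals to null vectors.* We have $I(1)=\det(I+k^{10}ZZ^T)^{-1/2}\ge e^{-O(k_0L)}\ge\sqrt\zeta$. Call $U$ *typical* if
$$\det(ZZ^T)\le100\,\mathbb E\det(ZZ^T)\quad\text{and}\quad\operatorname{tr}(ZZ^T)^{-1}\le100k^2.$$
By (4), this has probability at least $0.98$. Always $I(1)\le\det(k^{10}ZZ^T)^{-1/2}$, and for typical $U$ the two sides are within a factor of two. So (4) gives $I(1)\ge\mathbb EI(1)/(20k)$ for typical $U$.

Suppose that $U$ is typical and that a unit $\xi\in\mathcal N$ has $\|P_\Phi UP_{\mathcal X_b^\perp}\xi\|\ge2\rho$. Reweight the law of $g$ by $\omega(Ug)/I(1)$. The component in $\mathcal N$ is then a standard Gaussian of dimension $s$. The remaining component is independent of it and has mean squared norm at most $100k^{-8}$.

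The ball of radius $1/k$ around $\xi$ therefore has mass $k^{-O(s)}$. On this ball, the factor $\psi$ equals one. Hence $I(\psi)\ge k^{-O(s)}\mathbb EI(1)$.

By (8) and Markov's inequality, this event has probability at most $k^{O(s)}(e^{-t}+\sqrt\zeta)$. This is below $k^{-3}$ when $t$ is a large multiple of $sL$. Sum over the at most $r^2$ pairs $(a,b)$. ∎

### 5.4 Communication Analysis

The next lemma supplies the factor $p$.

**Lemma 7.** *Let $\eta=1/80$. With probability $1-o(1)$, every orthonormal family $u_1,\dots,u_J\in\mathcal E$ with all $\|P_{\mathcal Y}u_j\|\ge\eta$ has $J=O(T/L^5)$.*

*Proof.* It suffices to show $J=O(rL^3/p)$. We may assume $J\le m$, because this bound also rules out a subfamily of size $m$. Since $\eta^2J\le\dim\mathcal Y\le r$, we may assume $p\ge L^3$. Then $\|\Gamma_l\|^2=O(\delta)$.

At the end of the process, let each block player write down $B_l$ on an orthonormal basis of $\mathcal Y$, to precision $k^{-4}$. The block players have then written $O(rkL)$ bits in total. Let $M_l$ be the conditional mean of $B_l$ given this extended history, and put $M=\sum_l\Gamma_lM_l$. Then $\|(G-M)P_{\mathcal Y}\|\le1/k$.

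A law with mean $M_l$ has relative entropy at least $k\|M_l\|_F^2/2$ with respect to the unconditioned Gaussian. The initial conditioning contributes at most one per player, so $\mathbb E\sum_l\|M_l\|_F^2=O(rL)$. With probability $1-o(1)$, this sum is at most $rL^2$, and the matrix stacking the $M_l$ has norm at most $4$.

Let $W_l$ be the symmetric matrix with zero diagonal blocks and off-diagonal blocks $\Gamma_lM_l$ and its transpose. Along the history, each $W_l$ is a martingale starting at zero, and only one changes at a time. Put $t=100L/\eta^2$, so that $\|tW_l\|\le1/2$.

Lieb's theorem (Lieb, 1973) states that $A\mapsto\operatorname{tr}\exp(H+\log A)$ is concave on positive definite matrices, for every symmetric $H$. Hence $\operatorname{tr}\exp\sum_l\log(I+tW_l)$ is a supermartingale. It starts below $2k$, so it ends below $k^2$ with probability $1-o(1)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
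$$\sum_lW_l\preceq t\sum_lW_l^2+\frac{2L}tI .$$

Evaluate this at $(\theta,v)$, where $\theta$ is a unit vector and $v=M^T\theta$. Using $\sum_l\|\Gamma_lM_lv\|^2=O(\delta)\|v\|^2$ and $t\delta=o(1)$, we get
$$\|M^T\theta\|^2\le t\sum_l\|M_l^T\Gamma_l^T\theta\|^2+\eta^2/50. \tag{9}$$

Choose $\Theta$ with $J$ orthonormal columns such that the columns of $G^T\Theta$ span the same space as $u_1,\dots,u_J$. The singular values of $G$ are at least $1/4$. So $\|P_{\mathcal Y}G^T\Theta\|_F\ge\eta\sqrt J/4$, and hence $\|M^T\Theta\|_F^2\ge\eta^2J/25$. Summing (9) over the columns of $\Theta$ and applying (3) gives
$$J=O(rL^3/p+\delta L^2J).$$
Since $\delta L^2=1/L$, the last term can be absorbed. ∎

*Proof of Theorem 3.* Divide the rounds greedily into consecutive *windows*. A window starting at $a$ ends at the largest $b$ such that
$$\|P_{\mathcal E_a}P_{Y_a\oplus\cdots\oplus Y_b}\|\le\eta. \tag{10}$$
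It is nonempty because $\mathcal E_a\perp Y_a$. For every pair $a\le b$, define
$$\mathcal F_{ab}=\mathcal F\cap\mathcal X_b\cap\mathcal X_{a-1}^\perp,\qquad \Phi_{ab}=P_{\mathcal E_a}U\mathcal F_{ab}.$$
With positive probability, the protocol succeeds, the process does not abort, and the conclusions of Lemmas 5–7 hold. Fix such an outcome.

*There are few windows.* If $[a,b]$ is not the last window, there is a unit vector $u\in P_{\mathcal E_a}(Y_a\oplus\cdots\oplus Y_{b+1})$ with $\|P_{\mathcal Y}u\|>\eta$. This vector lies in $\mathcal E_a$ and is orthogonal to $\mathcal E_{b+1}$. So different windows give orthogonal vectors. By Lemma 7, there are $O(T/L^5)$ windows.

*Each window makes little progress.* Let $[a,b]$ be a window, and let $e\in\mathcal F_{ab}$. Write $Ue=y+y'$, with $y\in\bigoplus_{i=a}^bY_i$ and $y'\in\bigoplus_{i=a}^bY_i'$.

Each $X_i\oplus X_i'$ is $P_{\mathcal F}$-invariant. So Lemma 5(i) gives $\|y\|\le5\sqrt\delta\|e\|$, and hence $\|y'\|\ge\|e\|/2$. By Lemma 5(ii) and (10),
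$$\|P_{\Phi_{ab}}Ue\|=\|P_{\mathcal E_a}Ue\|\ge\big(\tfrac18-5\eta\big)\sqrt\delta\,\|e\|=\tfrac1{16}\sqrt\delta\,\|e\|. \tag{11}$$

Now let $\xi\in\mathcal N$ be a unit vector, and take $e=P_{\mathcal F_{ab}}\xi$. Both $U\xi$ and $U\mathcal X_{a-1}$ are orthogonal to $\Phi_{ab}$. Therefore $P_{\Phi_{ab}}Ue=-P_{\Phi_{ab}}UP_{\mathcal X_b^\perp}\xi$. By (11) and Lemma 6,
$$\|P_{\mathcal F_{ab}}\xi\|^2=O\Big(\frac{\dim\mathcal F_{ab}+sL}{\delta k}\Big).$$

Summing over the windows gives
$$\|P_{\mathcal X}\xi\|^2=O\Big(\frac{r+sL\cdot T/L^5}{\delta k}\Big)=O(1/L).$$
But $\hat\xi\in\mathcal X$ is within distance $1/2$ of $\mathcal N$. So some unit $\xi\in\mathcal N$ has $\|P_{\mathcal X}\xi\|^2\ge3/4$, a contradiction. ∎

### 5.5 Reduction to Linear Classification

Write $\beta=-\varphi'(0)$ and $\tau=\varphi''(0)$. Let $\gamma$ be a sufficiently small fixed inverse power of $d\kappa$. In this subsection, $O^*(\cdot)$ hides fixed powers of $d\kappa$.

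Strong convexity gives $\|\hat w-w^*\|\le\sqrt{2\kappa\epsilon}$, where $w^*$ minimizes $f$. For large $A_0$, this is at most $\gamma^5$. Unused entries of $D$ are set to zero.

**Lemma 8.** *In the blackboard model, $C_F=\Omega(qN)$ and $C_I=\Omega(qd)$.*

*Proof.* We use the standard bound for multiparty XOR (see Phillips et al., 2012). Suppose that the workers hold uniform vectors $v_l\in\{0,1\}^h$ and publish their sum modulo two using $b$ bits. A transcript whose input rectangle has size $R$ is correct on at most $R^{1-1/q}$ inputs. By concavity, the success probability is at most $2^{b/q-h}$. Success probability $2/3$ therefore requires $b\ge q(h-1)$.

It now suffices to make each coordinate of $\sum_lv_l$ readable from one coordinate of $\hat w$. Publishing the parities then takes only $h$ more bits.

In the instance layout, take $h=d$ and give worker $l$ the column $\gamma v_l$. Then $w^*=\frac{\beta\gamma}{\lambda N}\sum_lv_l+O^*(\gamma^3)$.

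In the feature layout, take $h=\lfloor N/2\rfloor$ and give worker $l$ the row $\gamma(v_l^T,\,h-\mathbf 1^Tv_l)$. Distribute the $h$ further rows $\gamma e_j^T$ arbitrarily. Expanding $\alpha^*=-\varphi'(K\alpha^*)$ shows that the weight of row $\gamma e_j^T$ is
$$\frac{\beta\gamma}{\lambda N}\Big(1-\frac{\tau\gamma^2}{\lambda N}\Big(1+h\sum_lv_l(j)\Big)\Big)+O^*(\gamma^5).$$
In both cases, rounding recovers the integer sum. ∎

*Proof of Theorem 1.* By Theorem 2 and Lemma 8, it remains to prove the lower bound $\tilde\Omega(\min\{q\sqrt{N\kappa},N^2\})$.

Let $p=\lfloor q/2\rfloor$. Let $k$ be the largest multiple of $p$ below $N/(c\ln N)$, for a large constant $c$. Put
$$T=\min\{L^{-3}\sqrt{\kappa/N},\ k/p\}.$$
If $k=0$ or $T<L^9$, the desired bound is $\tilde O(qN)$, and Lemma 8 suffices. Otherwise, draw the inputs of Section 5.1.

*The linear system.* Let $H$ be the coefficient matrix of the equations
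$$z_{j+1}-U_jz_j=0\ \ (j\le2n),\qquad v_l-B_lz_{2n+1}=0\ \ (l\le p),\qquad \sum_l\Gamma_lv_l=0,$$
in the unknowns $z_1\in\mathcal F$, $z_2,\dots,z_{2n+1}\in\mathbb R^k$ and $v_l\in\mathbb R^m$. It has $O(kL)$ rows and columns, and $\|H\|\le10$ with probability $1-o(1)$. The map $z\mapsto z_1$ is a bijection from $\ker H$ to $\mathcal N$, and $\|z\|^2=O(L)\|z_1\|^2$ on $\ker H$.

We construct a right inverse of $H$. Set $z_1=0$ and solve all but the last block of equations by forward substitution. This map has norm $O(L)$. Then correct the last block using $(GU|_{\mathcal F})^+$, and propagate the correction forward at a further factor $O(\sqrt L)$.

The pseudoinverse has the smallest Frobenius norm among right inverses. So (4) gives, with probability at least $0.98$,
$$\operatorname{tr}(HH^T)^{-1}=O(L^3kT).$$

Let $g$ be a public standard Gaussian vector, and set
$$\mu=\frac{50\lambda N}{\tau},\qquad z^*=\mu(H^TH+\mu I)^{-1}g .$$
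Since $\mu=O(T^{-2}L^{-6})$,
$$\mathbb E_g\|z^*-P_{\ker H}g\|^2\le\mu\operatorname{tr}(HH^T)^{-1}=O(s/L^3).$$
The first block of $P_{\ker H}g$ lies in $\mathcal N$. With probability at least $0.99$, its squared norm is $\Omega(s/L)$.

Thus, with probability at least $0.9$, any approximation of $z^*$ within $1/k$ solves the problem in Theorem 3 once its first block is normalized.

*The data sets.* Put $H_0=H/10$. In the feature layout, take $D=[H_0,-H_0,\gamma H_0g]$. The quadratic approximation of $Nf$ at zero is, up to a constant and an $O^*(\gamma^2)\|w\|^2$ term,
$$\tau\|H_0^Tw\|^2-\beta\gamma\langle H_0g,w\rangle+\tfrac{\lambda N}2\|w\|^2 .$$
Its minimizer $w^\circ$ has norm $O^*(\gamma)$ and satisfies $H_0^Tw^\circ=\frac{\beta\gamma}{2\tau}(g-z^*)$.

In the instance layout, take $D=[H_0^T,-H_0^T,\gamma g]$. The corresponding quadratic has minimizer $w^\circ=\frac{\beta\gamma}{\lambda N}z^*$.

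In both cases, all columns have norm at most one with probability $1-o(1)$. Taylor's theorem gives $\|\nabla f(w^\circ)\|=O^*(\gamma^2)$, so $\|\hat w-w^\circ\|=O^*(\gamma^2)$. The workers can therefore publish $z^*$ within $1/k$, using $\tilde O(qN)$ further bits.

*The assignment to workers.* In either layout, each worker's data is computed from $g$ and some rows of $H$. Give worker $l\le p$ the rows containing $B_l$. Divide the other workers into $2n+1$ groups of size $\Omega(q/n)$, which is possible because $q\ge c_0\log N$. Spread the rows containing $U_j$ over group $j$, and the public data over the last group. For large $c$, all storage limits are met.

Each rotation player can simulate its whole group. A training protocol therefore solves the problem of Theorem 3 with probability greater than $1/2$. Hence
$$C_F,\ C_I\ \ge\ pkT/L^8-\tilde O(qN).$$
Lemma 8 absorbs the subtracted term at the cost of a polylogarithmic factor. Finally, $pkT=\tilde\Theta(\min\{q\sqrt{N\kappa},N^2\})$. ∎

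## 6 Conclusion

Theorem 1 gives three regimes for $d\ge N$, up to logarithmic factors.

| Regularization | Feature layout | Instance layout | An optimal feature-distributed method |
|---|---|---|---|
| $\kappa\le N$ | $qN$ | $qd$ | SVRG |
| $N\le\kappa\le N^3/q^2$ | $q\sqrt{N\kappa}$ | $qd+q\sqrt{N\kappa}$ | Accelerated SVRG |
| $\kappa\ge N^3/q^2$ | $N^2$ | $qd+N^2$ | Sketch and refine |

The cost of ill-conditioning is the same in both layouts. Splitting the features replaces the additive term $qd$ by $qN$, and it saves nothing else in the worst case.

Two questions are left open. We have not determined the logarithmic factors, including the exact dependence on $\log(1/\epsilon)$. The proof also needs logarithmically many independent rotation players, so it does not cover a constant number of workers.
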